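\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Underestimation Theorems for Seller-Side Experiments with Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pacing algorithms lower a seller's ranking score as its consumption grows, and this feedback can bias seller-side A/B tests. \citet{zhu2024} gave three theorems stating that the usual estimator is, in expectation, at most the global treatment effect. The theorems assume monotone selection and pacing rules, continuity, finitely many ties, and a treatment that improves item performance or, under counterfactual interleaving, scales up all ranking scores. We prove all three by one short, self-contained argument, which needs no first crossing time and no case analysis at ties. Changing its last step gives the same conclusion for rules that recommend the $k$ highest scores above a reserve, which the original monotonicity assumption does not cover in general.
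\end{abstract}

\section{Introduction}

Two-sided platforms often test a new feature by giving it to a random subset of sellers. Many also run a pacing algorithm, which lowers the score of a seller that has already accumulated many sales or impressions. A treatment that raises some sellers' consumption therefore changes the competition that every seller faces later in the experiment.

\citet{zhu2024} modeled this feedback loop in continuous time and determined the sign of the bias. Under monotonicity and regularity assumptions, and for a uniformly favorable treatment, their Theorems 1--3 say that a treated seller obtains no more in the experiment than under global treatment. Likewise, a control seller obtains no less than under global control.

Their proof of Theorem 1 locates the first time at which such a comparison fails and collects the sellers for which it fails there. It then treats three cases, according to the signs of those sellers' threshold functions at that time. The tied case requires a further analysis on one-sided neighborhoods, which ends by summing the threshold functions over the crossing sellers. Theorem 2 is reduced to Theorem 1. For Theorem 3 the argument is run again with modifications, and the comparison with global treatment is written out.

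We keep their idea of summing over a set of sellers, but apply it at a different time. Consider two trajectories on an interval in which no recommendation changes, and suppose that they are ordered at its left end. A seller whose order is reversed at an \emph{interior} time must be recommended along the lower trajectory and rejected along the upper one. The sum over these sellers then gives a contradiction at once. Our contributions are the following.
\begin{enumerate}
\item We prove both comparisons in all three theorems by this one argument (Theorem~\ref{thm:main} and Corollary~\ref{cor:source}). It assumes monotone selection and pacing rules, finitely many changes of recommendation, and a treatment that, at any fixed state, neither lowers performance nor withdraws a recommendation.
\item We observe that the highest-score rule, the motivating example of \citet{zhu2024}, violates their monotonicity assumption when there are three or more sellers. Under the remaining assumptions, our argument covers this rule and its top-$k$ version (Proposition~\ref{prop:topk}).
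\end{enumerate}

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:designs} recalls the two experimental designs. Section~\ref{sec:model} states the model and the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs.

\section{Related Literature}
\label{sec:literature}

\subsection{Interference in Experiments}

Counterfactual interleaving is due to \citet{hathuc2020} and \citet{nandy2021}. The model and the three theorems studied here are due to \citet{zhu2024}, whose proof is the only earlier one we know.

Related questions have been studied in other models. \citet{johari2024} use stochastic monotonicity to show that customer-randomized experiments overstate the effect of sign-consistent treatments on an inventory-constrained platform. \citet{liao2024} analyze interference among first-price pacing equilibria. \citet{cheng2026} study the validity and power of interleaving designs under choice models with independent users.

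\subsection{Comparison Principles and Substitutes}

Theorem~\ref{thm:main} is a comparison principle of the kind that \citet{muller1927} and \citet{kamke1932} proved for cooperative differential equations; see \citet{angeli2003} for systems with inputs. The classical statements require a right-hand side that is continuous in the state, whereas ours contains an indicator.

The assumption on the selection rule is a gross substitutes condition together with monotonicity of the total. Splitting the coordinates according to which of two vectors is larger is a standard device under such conditions. It appears in the theory of M-functions and inverse isotonicity \citep{more1973,berry2013,galichon2025}. The particular summation we use is the one in Case 3 of the proofs of \citet{zhu2024}. What we add is the observation that, at an interior time between switches, it settles the whole comparison. Our proofs invoke none of the results cited in this section.

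\section{Seller-Side Experiments}
\label{sec:designs}

Both designs split the sellers into a treatment group $\mathcal T$ and a control group $\mathcal C$. Each seller belongs to $\mathcal T$ with probability $p\in(0,1)$.

\textbf{Naive seller-side experiments.} Each seller is scored by the algorithm of its own group, and the resulting scores compete in a single ranking.

\textbf{Counterfactual interleaving design.} Each of the two algorithms scores and ranks all sellers. Whether a seller is recommended is decided by the ranking that belongs to its own group. As in \citet{zhu2024}, position conflicts are not modeled.

The two designs coincide when treatment and control use the same scoring algorithm.

\section{A Model for Seller-Side Experiments with Feedback Loops}
\label{sec:model}

Section~\ref{subsec:pipeline} restates the model of \citet[Section 4.3]{zhu2024}. Section~\ref{subsec:bias} gives the comparison theorem and specializes it to their three settings. Section~\ref{subsec:topk} treats highest-score rules.

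\subsection{Recommendation System Pipeline}
\label{subsec:pipeline}

There are $N$ sellers, and time runs over $[0,H]$. Under arm $a\in\{C,T\}$, seller $i$ has an estimated score $\hat e_i^a(t)$ and an integrable performance rate $e_i^a(t)$. A state $s=(s_1,\dots,s_N)$ lists the sellers' cumulative consumption. The pacing rule $\Psi^a$, the threshold functions $f_i$ and the reserve utility $\underline R(t)$ determine the ranking scores and the \emph{margins}
\[
r_i^a(s,t)=\Psi^a\bigl(s_i,\hat e_i^a(t)\bigr),
\qquad
F_i^a(s,t)=f_i\bigl(r^a(s,t),\underline R(t)\bigr).
\]
Given an assignment $z\in\{C,T\}^N$, a \emph{trajectory} is a solution $S$ of
\begin{equation}
\label{eq:dynamics}
I_i(t)=\mathbb I\bigl\{F_i^{z_i}(S(t),t)\ge0\bigr\},\qquad
O_i(t)=I_i(t)\,e_i^{z_i}(t),\qquad
S_i(t)=S_i(0)+\int_0^tO_i(w)\,dw.
\end{equation}
Here $I_i$ indicates that seller $i$ is recommended, and $O_i$ is its observed outcome. These equations describe counterfactual interleaving. They also describe the naive design when $r^T=r^C$.

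The superscripts $GC$, $GT$ and $E$ refer to the all-control, all-treatment and experimental assignments. As in the original paper, the trajectories are taken as given and share their initial state. We do not assume that they are unique. The global treatment effect and its estimator are
\begin{align*}
\mathrm{GTE}&=\frac1N\sum_{i=1}^N\int_0^H\bigl(O_i^{GT}(t)-O_i^{GC}(t)\bigr)dt,\\
\widehat{\mathrm{GTE}}&=\frac1{Np}\sum_{i\in\mathcal T}\int_0^HO_i^E(t)\,dt
-\frac1{N(1-p)}\sum_{i\in\mathcal C}\int_0^HO_i^E(t)\,dt.
\end{align*}

\begin{assumption}[Monotonicity]
\label{as:monotone}
\leavevmode
\begin{enumerate}
\item Each $f_i(r,\underline R)$ is non-increasing in $r_j$ for $j\ne i$. For every set $J$ of sellers, $\sum_{i\in J}f_i(r,\underline R)$ is non-decreasing in $r_j$ for $j\in J$.
\item Both $\Psi^C$ and $\Psi^T$ are non-increasing in their first argument.
\item The outcomes $O_i(t)$ are non-negative.
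\end{enumerate}
\end{assumption}

These are the first three parts of Assumption 1 in \citet{zhu2024}. Its fourth part is not needed.

\begin{assumption}[Finitely many switches]
\label{as:finite}
There are times $0=t_0<\dots<t_m=H$ such that all the indicators $I_i^{GC}$, $I_i^E$ and $I_i^{GT}$ are constant on each interval $(t_\ell,t_{\ell+1})$.
\end{assumption}

\subsection{The Direction of the Bias}
\label{subsec:bias}

The three original settings share the following property.

\begin{assumption}[Favorable treatment]
\label{as:favorable}
For all $i$, $s$ and $t$, we have $e_i^T(t)\ge e_i^C(t)$, and $F_i^C(s,t)\ge0$ implies $F_i^T(s,t)\ge0$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Under the dynamics \eqref{eq:dynamics} and Assumptions \ref{as:monotone}--\ref{as:favorable}, every seller $i$ and every $t\in[0,H]$ satisfy
\begin{equation}
\label{eq:sandwich}
\int_0^tO_i^{GC}(w)\,dw\;\le\;\int_0^tO_i^{E}(w)\,dw\;\le\;\int_0^tO_i^{GT}(w)\,dw.
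\end{equation}
If the assumptions hold for every assignment that the experiment can draw, then
\begin{equation}
\label{eq:bias}
\mathbb E\bigl[\widehat{\mathrm{GTE}}\bigr]\le\mathrm{GTE}.
\end{equation}
\end{theorem}

To see the intuition, suppose that some sellers have consumed more in the experiment than under global treatment. Pacing then gives them weakly lower scores in the experiment, and gives all other sellers weakly higher scores. As a group they are less competitive, so they cannot all be receiving recommendations that global treatment would deny them. Between two switches, however, this is the only way in which they could have pulled ahead.

\citet{zhu2024} consider two types of treatment.

\textbf{Case 1:} Testing item performance. Here $\Psi^T=\Psi^C$, and $\hat e_i^T=\hat e_i^C$ and $e_i^T\ge e_i^C$ for all $i$.

\textbf{Case 2:} Testing the ranking algorithm. Here $e_i^T=e_i^C$ for all $i$. Moreover, for some $\alpha>1$, we have $r^T(s,t)=\alpha r^C(s,t)$, and $f_i(\alpha r,\underline R)\ge f_i(r,\underline R)$ whenever $f_i(r,\underline R)\ge0$.

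\begin{corollary}[Theorems 1--3 of \citealp{zhu2024}]
\label{cor:source}
Suppose that Assumption \ref{as:monotone} holds. Suppose also that, along the global and experimental trajectories, each margin $t\mapsto F_i^{z_i}(S(t),t)$ is continuous and has finitely many zeros. Then \eqref{eq:sandwich} and \eqref{eq:bias} hold for
\begin{enumerate}
\item the naive design in Case 1;
\item the counterfactual interleaving design in Case 1;
\item the counterfactual interleaving design in Case 2.
\end{enumerate}
\end{corollary}

Neither the original theorems nor ours make a claim about the naive design in Case 2.

\begin{remark}
\label{rem:reading}
We read two points of the original statements as the original proofs use them. First, the arm superscripts in the displayed interleaving scores and in Assumption 4 of \citet{zhu2024} appear to be misprinted. We follow their description of the design and their proof of Theorem 3, in which arm $a$ scores every seller by $r^a$.

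Second, their Assumption 3 asks for continuity and finitely many ties, but does not list $\underline R$ separately among the continuous functions. Their proof uses continuity of the margins in time, which holds when $f_i$, $\Psi^a$, $\hat e_i^a$ and $\underline R$ are continuous. Finitely many jumps would be harmless, since they can be added to the times in Assumption~\ref{as:finite}. With no condition on $\underline R$, the conclusion can fail; Appendix~\ref{app:proofs} ends with an example.
\end{remark}

\subsection{Recommending the Highest Scores}
\label{subsec:topk}

For $1\le k<N$, the rule that recommends the $k$ highest scores above the reserve, including ties, is given by
\begin{equation}
\label{eq:topk}
f_i(r,\underline R)=r_i-\max\bigl\{\underline R,\ \text{the $k$th largest of }(r_j)_{j\ne i}\bigr\}.
\end{equation}
\citet{zhu2024} use the case $k=1$ to motivate Assumption \ref{as:monotone}(1), but it violates that assumption when $N\ge3$. Indeed, take $\underline R=0$ and $r=(1+\rho,1,\dots,1)$ with $\rho\ge0$. Then $\sum_if_i=(2-N)\rho$, which decreases in $\rho$. The conclusion nevertheless holds.

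\begin{proposition}
\label{prop:topk}
Theorem \ref{thm:main} remains true if Assumption \ref{as:monotone}(1) is replaced by \eqref{eq:topk} and the other assumptions are kept.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The three underestimation theorems of \citet{zhu2024} follow from one comparison made between consecutive changes of recommendation. Under the same conditions on pacing, switching and treatment, the comparison also holds for top-$k$ rules. Like the original results, ours do not establish that trajectories exist, and they exclude dynamics with infinitely many switches. It would be useful to treat models in which pacing holds several sellers at a tie and they share the traffic.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(x,y,a)$ be either $(S^{GC},S^E,C)$ or $(S^E,S^{GT},T)$. For \eqref{eq:sandwich}, we must show that $x\le y$ coordinatewise. Superscripts $x$ and $y$ mark the rates and indicators along these trajectories. Each seller uses arm $C$ or $a$ along $x$, and arm $a$ or $T$ along $y$. Hence Assumption~\ref{as:favorable} gives $e_i^x\le e_i^y$ and
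\begin{equation}
\label{eq:arms}
I_i^x(t)=1\ \Longrightarrow\ F_i^a(x(t),t)\ge0,
\qquad
I_i^y(t)=0\ \Longrightarrow\ F_i^a(y(t),t)<0.
\end{equation}
The trajectories are continuous and $x(0)=y(0)$. By induction over the intervals of Assumption~\ref{as:finite}, it suffices to assume $x(t_\ell)\le y(t_\ell)$, fix $t\in(t_\ell,t_{\ell+1})$, and show that
\[
J=\{i:x_i(t)>y_i(t)\}
\]
is empty. Write $r=r^a(x(t),t)$ and $r'=r^a(y(t),t)$, and omit $\underline R(t)$ from the notation. By Assumption~\ref{as:monotone}(2),
\begin{equation}
\label{eq:scores}
r_i\le r_i'\quad(i\in J),\qquad r_j\ge r_j'\quad(j\notin J).
\end{equation}

If $i\in J$, then $x_i$ has grown more than $y_i$ since $t_\ell$, so $I_i^xe_i^x>I_i^ye_i^y\ge0$ at some time in $(t_\ell,t)$. Since $e_i^x\le e_i^y$, this forces $I_i^x=1$ and $I_i^y=0$. The indicators have the same values at time $t$, so \eqref{eq:arms} yields
\begin{equation}
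\label{eq:signs}
f_i(r)\ge0>f_i(r')\quad(i\in J).
\end{equation}

By Assumption~\ref{as:monotone}(1), $\sum_{i\in J}f_i$ is non-decreasing in the coordinates in $J$ and non-increasing in the others. Thus \eqref{eq:scores} gives $\sum_{i\in J}f_i(r)\le\sum_{i\in J}f_i(r')$, which contradicts \eqref{eq:signs} unless $J$ is empty. This proves \eqref{eq:sandwich}.

Finally, \eqref{eq:sandwich} at $t=H$ gives
\[
\widehat{\mathrm{GTE}}\le\frac1N\sum_{i=1}^N\left(\frac{\mathbb I\{i\in\mathcal T\}}{p}\int_0^HO_i^{GT}(t)\,dt-\frac{\mathbb I\{i\in\mathcal C\}}{1-p}\int_0^HO_i^{GC}(t)\,dt\right),
\]
and the right-hand side has expectation $\mathrm{GTE}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
A continuous function keeps its sign on an interval without zeros, so Assumption~\ref{as:finite} holds. In Case 1 we have $r^T=r^C$, so both designs follow \eqref{eq:dynamics} and $F^T=F^C$. In Case 2, $F_i^C\ge0$ implies $F_i^T\ge F_i^C\ge0$. Hence Assumption~\ref{as:favorable} holds in both cases, and Theorem~\ref{thm:main} applies.
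\end{proof}

This completes the proof of the three original theorems. The rest of the appendix concerns the top-$k$ extension and Remark~\ref{rem:reading}.

\begin{proof}[Proof of Proposition \ref{prop:topk}]
Assumption~\ref{as:monotone}(1) was used only to show that \eqref{eq:scores} and \eqref{eq:signs} force $J$ to be empty. Under \eqref{eq:topk}, we have $f_i(r)\ge0$ exactly when $r_i\ge\underline R$ and fewer than $k$ scores exceed $r_i$. If $J$ is nonempty, choose $i\in J$ with $r_i'$ largest. Any $j$ with $r_j'>r_i'$ lies outside $J$, so
\[
r_j\ge r_j'>r_i'\ge r_i.
\]
Since $f_i(r)\ge0$, there are fewer than $k$ such $j$, and $r_i'\ge r_i\ge\underline R$. Hence $f_i(r')\ge0$, contrary to \eqref{eq:signs}.
\end{proof}

\noindent\textbf{Example for Remark \ref{rem:reading}.}
Take $N=2$, $H=1$ and $S(0)=0$. In both arms let $e_i\equiv1$, $\hat e_i\equiv0$ and $\Psi(s,\hat e)=\hat e-s$. With $R^\pm=\max(\pm R,0)$, set
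\[
f_1(r,R)=R^-r_1-R^+r_2-R^2,\qquad f_2(r,R)=R^+r_2-R^-r_1-R^2.
\]
All these functions are continuous, and Assumptions \ref{as:monotone} and \ref{as:favorable} hold. Let $\underline R(0)=0$ and $\underline R(t)=(-1)^nt/5$ on $A_n=(2^{-n-1},2^{-n}]$, for $n\ge0$. Then $S\equiv0$ is a trajectory, since both margins equal $-\underline R(t)^2$.

A second trajectory recommends only seller 1 on $A_n$ for even $n$, and only seller 2 for odd $n$. To check this, let $t\in A_n$ and let $\sigma$ be the state of the idle seller. That seller was recommended throughout $A_{n+1}$, so $\sigma\ge2^{-n-2}\ge t/4>|\underline R(t)|$. The active seller therefore has margin $|\underline R|(\sigma-|\underline R|)>0$, and the idle seller has margin $-|\underline R|(\sigma+|\underline R|)<0$.

Along both trajectories the only tie is at $t=0$. Since the arms are identical, we may take the first as $S^{GT}$ and the second as $S^E$, and then \eqref{eq:sandwich} fails. For a statement about arbitrary trajectories, finitely many ties thus do not suffice without some regularity of the reserve.

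\end{document}
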